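# Koopman Eigenstructure of 1D Parabolic Systems from Two Pulse-Response Snapshots: Uniqueness, Error Bounds and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many snapshots are needed to identify the Koopman eigenvalues and modes of a boundary controlled diffusion-reaction equation on an interval, and how accurate the result can be. The constant diffusivity, the bounded reaction coefficient and both Robin parameters are unknown, and the plant may be unstable. One snapshot is taken when a constant boundary input is switched off, and another a sampling period later. If the second does not vanish at the actuated end, their exact values near that end determine the plant, even when the earlier state is unknown.

For a known rectangular pulse applied at rest, one snapshot is insufficient in general. Under a priori bounds on the coefficients, two snapshots with relative error $\delta$ from at least $\delta^{-1/2}$ equidistant sensors give the $j$th eigenvalue with error $O(j^2\delta)$ and the $j$th mode with error $O(\min\{j\delta,1/j\})$. The constants are not explicit. Except for the first eigenvalue, no method improves these worst-case orders, even with infinitely many snapshots and sensors. In contrast, a dynamic mode decomposition whose modes are linear combinations of the snapshots resolves only $O((\ln 1/\delta)^{1/3})$ modes in the worst case.

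## I. Introduction

**Background and Motivation.** Deutscher [1] stabilizes an unknown parabolic system by feeding back finitely many Koopman eigenfunctionals. These are computed from snapshots of the free response by the Krylov form [2] of dynamic mode decomposition (DMD). The computation is shown to be exact if the initial state consists of $n$ modes and $n+1$ complete snapshots are available. A second experiment supplies the diffusivity. In the example of [1], a rectangular boundary pulse prepares the state, and twelve snapshots give seven accurate modes. The loss of the other modes is attributed to their rapid decay. This raises the question of which limits belong to the data and which to the algorithm.

The closest earlier results concern inverse problems. A complete boundary time trace determines a potential through inverse spectral theory [3]. A single final profile determines it under sign or monotonicity conditions [4], [5], or locally and generically [6], when the diffusivity, the boundary conditions and the initial state are known. The global Lipschitz estimates of [7] use additional boundary time traces. If the coefficient is already known on a subdomain, analyticity in time converts a snapshot into such traces (see [8, Sec. 2.4]). Recent work on one-time observations includes [9], which recovers a diffusivity, and [10]. To our knowledge, no earlier result determines every plant considered in [1] from a fixed number of snapshots.

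**Contribution.** The first two snapshots of the experiment in [1] are shown to determine all Koopman eigenvalues, all modes and the diffusivity (Theorem 1). The reason is that these snapshots satisfy different boundary conditions. A Wronskian argument then fixes every time derivative of the boundary trace, although the reaction coefficient is merely bounded and is nowhere known. No stability, smallness or genericity assumption is placed on the plant.

For the pulse experiment and bounded classes of plants, the eigenstructure depends Lipschitz continuously on the two snapshots (Theorem 2). Lower bounds show what is left to improve. The number two cannot be reduced (Theorem 3). The error orders for $\lambda_j$, $j\ge2$, and for all modes are optimal, as is the order of the number of samples needed for the first mode (Theorem 4). The data improve on the a priori mode error up to an index of order $\delta^{-1/2}$, whereas Krylov-DMD can be confined by the noise to $O((\ln 1/\delta)^{1/3})$ modes (Theorem 5).

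**Organization.** Section II fixes the setting. Sections III and IV treat exact and inexact data. Section V contains the lower bounds. The closed loop is analyzed in Section VI, and Section VII revisits the example of [1].

## II. Problem Formulation

**Parabolic System.** A *plant* $P=(\rho,a,q_0,q_1)$ is the system

$$
\begin{aligned}
\dot x(z,t)&=\rho x''(z,t)+a(z)x(z,t),\qquad z\in(0,1),\\
x'(0,t)&=q_0x(0,t)+u_1(t),\\
x'(1,t)&=q_1x(1,t)+u_2(t),
\end{aligned}\tag{1}
$$

with $\rho>0$, real $a\in L_\infty(0,1)$ and $q_0,q_1\in\mathbb R$. For $R\ge2$, the class $\mathcal P_R$ consists of the plants with $1/R\le\rho\le R$ and $\|a\|_\infty,|q_0|,|q_1|\le R$. The $L_2$-norm is denoted by $\|\cdot\|$, and a tilde marks the quantities of a second plant.

**Koopman Eigenstructure.** Let $\mathcal A=\rho\partial_z^2+a$ with the homogeneous boundary conditions. It has simple eigenvalues $\lambda_1>\lambda_2>\cdots$ and eigenvectors $\phi_j$, normalized by $\|\phi_j\|=1$ and $\phi_j(0)>0$. As in [1], these are the Koopman eigenvalues and modes, and $\varphi_j[x]=\langle x,\phi_j\rangle$ are the eigenfunctionals. Put $b=a/\rho$ and $\nu_j=\lambda_j/\rho$. Three classical facts are used (see [11, Ch. 1]).

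- **(F1)** Uniformly on $\mathcal P_R$, one has $\nu_j=-\pi^2(j-1)^2+O(1)$ and $\|\phi_j-\sqrt2\cos((j-1)\pi\,\cdot)\|_\infty=O(1/j)$.
- **(F2)** The sequence $(\nu_j,\phi_j(0)^2)_{j\ge1}$ determines $b,q_0,q_1$ (Marchenko's theorem).
- **(F3)** The solution of $\psi''+b\psi=-\omega^2\psi$, $\psi(1)=1$, $\psi'(1)=q_1$ satisfies $\psi(1-y)=\cos\omega y+\int_0^yK_1(y,\zeta)\cos\omega\zeta\,d\zeta$, with a continuous kernel independent of $\omega$.

**Experiments and Data.** In a *switch-off experiment*, $u_2=0$, $u_1=u_0\ne0$ on $(-T,0)$ and $u_1=0$ for $t>0$. The constants $T>0$, $u_0$ and the state $x(-T)\in L_2$ may be unknown. The *pulse experiment* is the special case $x(-T)=0$ with $T$ and $u_0$ known. There, the data are scaled so that $u_0=-1$.

The snapshots are $x_k=x(\cdot,kt_s)$, $k\ge0$, with a known sampling time $t_s>0$. For the pulse experiment, the measurements $y_{ik}$ satisfy

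$$
|y_{ik}-\langle x_k,c_i\rangle|\le\delta\,|\langle x_k,c_i\rangle|,\qquad c_i=\tfrac1{2\epsilon}\mathbb 1_{[z_i-\epsilon,z_i+\epsilon]},\tag{2}
$$

where $z_i=(i-\frac12)/M$, $i=1,\dots,M$, $M\ge2$, $0<\epsilon\le1/(2M)$ and $0\le\delta\le1$. Unless stated otherwise, constants $c,C>0$ depend only on $R,T,t_s$.

**Representation of the Snapshots.** In the scaled time $\tau>0$, define

$$
H(\tau)=\sum_{j\ge1}e^{\nu_j\tau}\phi_j(0)\phi_j,\qquad S(\tau)=\int_0^\tau H(\sigma)\,d\sigma .\tag{3}
$$

Then $S(\rho t)$ is the response from rest to $u_1=-1$. The heat kernel $H(z,\tau)$ is strictly positive for $z\in[0,1]$. By (F1), $\|H(\tau)\|_\infty=O(\tau^{-1/2})$ and $H(0,\tau)\to\infty$ as $\tau\downarrow0$. The first two snapshots are the values at $\tau=0$ of

$$
\begin{aligned}
X_0(\tau)&=e^{(T+\tau/\rho)\mathcal A}x(-T)-u_0S(\rho T+\tau),&&\tau>-\rho T,\\
X_1(\tau)&=X_0(\rho t_s+\tau)+u_0S(\rho t_s+\tau),&&\tau>-\rho t_s .
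\end{aligned}\tag{4}
$$

Here $X_0$ continues the trajectory as if the input had stayed on. Both functions are analytic in $\tau$ with values in $W^{2,\infty}$ and solve $\partial_\tau X_k=X_k''+bX_k$. At $z=0$,

$$
X_0'=q_0X_0+u_0,\qquad X_1'=q_0X_1 .\tag{5}
$$

In the pulse experiment, $x_k=S(\rho kt_s+\rho T)-S(\rho kt_s)$ is strictly positive on $[0,1]$ for every $k\ge0$.

## III. Identification from Two Snapshots

The next lemma turns information at one instant into information about a boundary trace.

**Lemma 1 (Vanishing boundary derivatives).** *Let $b,f\in L_\infty(0,\ell)$. For $k=0,1$, let $W_k,Y_k$ be smooth functions of $\tau$ near $0$ with values in $W^{2,\infty}(0,\ell)$, such that*

$$
\partial_\tau W_k=W_k''+bW_k+fY_k,\quad W_k'(0,\tau)=q_0W_k(0,\tau),\quad W_k(\cdot,0)=0 .\tag{6}
$$

*Put $x_k=Y_k(\cdot,0)$ and assume $(x_0'x_1-x_0x_1')(0)\ne0$. Then $\partial_\tau^jW_k(0,0)=0$ for all $j\ge0$ and $k=0,1$.*

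*Proof.* Let $w_j^k=\partial_\tau^jW_k(\cdot,0)$. Differentiating (6) gives

$$
w_1^k=fx_k,\qquad (w_j^k)''=w_{j+1}^k-bw_j^k-f\,\partial_\tau^jY_k(\cdot,0),\tag{7}
$$

and $(w_j^k)'(0)=q_0w_j^k(0)$. One of the values $x_k(0)$ is nonzero, so $f=O(|w_1^0|+|w_1^1|)$ almost everywhere near $z=0$.

Suppose that the claim fails. Let $m\ge1$ be the least index for which the numbers $\alpha_k=w_m^k(0)$ are not both zero. For $j<m$, the function $w_j^k$ and its derivative vanish at $0$. By induction on $i\ge0$,

$$
w_j^k=O\big(z^{2\min\{i,\,m-j\}}\big),\qquad 1\le j\le m,\ k=0,1 .
$$

Indeed, the cases $i=0$ and $j=m$ are trivial. If the bounds hold for $i$ and $j<m$, then (7) gives $(w_j^k)''=O(z^{2\min\{i,m-j-1\}})$, and two integrations give the bound for $i+1$.

Hence $w_j^k=O(z^{2(m-j)})$ and $f=O(z^{2m-2})$, so (7) reduces to

$$
(w_j^k)''=w_{j+1}^k+O(z^{2(m-j)}),\qquad 1\le j<m .
$$

Starting from $w_m^k=\alpha_k(1+q_0z)+O(z^2)$, repeated integration yields

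$$
fx_k=w_1^k=\alpha_k\Big(\frac{z^{2m-2}}{(2m-2)!}+q_0\frac{z^{2m-1}}{(2m-1)!}\Big)+O(z^{2m}).
$$

The polynomial in brackets does not depend on $k$. The identity $x_1w_1^0=x_0w_1^1$ therefore implies $\alpha_0x_1-\alpha_1x_0=O(z^2)$. Since the Wronskian is nonzero, $\alpha_0=\alpha_1=0$, which is a contradiction. ∎

**Theorem 1 (Two snapshots determine the plant).** *Let $P$ and $\tilde P$ undergo switch-off experiments with the same $t_s$ and possibly different $T$, $u_0$ and $x(-T)$. If $x_0=\tilde x_0$ and $x_1=\tilde x_1$ on $[0,\ell]$ for some $\ell\in(0,1]$, and $x_1(0)\ne0$, then $P=\tilde P$. In the pulse experiment, $x_1(0)\neq0$ always holds.*

*Proof.* By (5), $q_0=\tilde q_0$ and $u_0=\tilde u_0$, and the Wronskian at $0$ equals $u_0x_1(0)\ne0$. Apply Lemma 1 with $W_k=X_k-\tilde X_k$, $Y_k=\tilde X_k$ and $f=b-\tilde b$. By analyticity,

$$
X_k(0,\tau)=\tilde X_k(0,\tau),\qquad k=0,1,\tag{8}
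$$

wherever both sides are defined.

In view of (4), $\partial_\tau X_1(0,\tau)$ is unbounded as $\tau\downarrow-\rho t_s$. If $\tilde\rho>\rho$, then $\tilde X_1(0,\cdot)$ is analytic at that point, contradicting (8). By symmetry, $\rho=\tilde\rho$. Consequently,

$$
u_0S(0,\tau)=X_1(0,\tau-\rho t_s)-X_0(0,\tau),\qquad\tau>0,
$$

is the same for both plants. So is the Dirichlet series $H(0,\tau)=\sum_j\phi_j(0)^2e^{\nu_j\tau}$, which determines its exponents and its positive coefficients. Now (F2) applies. ∎

**Remark 1.** The assumption $u_0\ne0$ cannot be dropped, since the free response $e^{\lambda_1t}\phi_1$ is shared by all generators $\lambda_1+\theta(\mathcal A-\lambda_1)$, $\theta>0$. Note also that the pulse excites every mode. Hence no $\phi_j$ lies in the span of finitely many snapshots, because the corresponding polynomial in $e^{t_s\mathcal A}$ would need infinitely many zeros. Krylov-DMD thus never returns an exact mode from these snapshots. ◁

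## IV. Accuracy of the Identified Eigenstructure

From now on, the pulse experiment is considered. Dividing the state by a positive profile $g$ gives coordinates in which noisy data need not be differentiated.

**Lemma 2 (Dependence on the plant).**

*(a) There is a $C^\infty$ map $(\tau,g,E)\mapsto Z(\tau;g,E)\in H^1$, defined for $\tau>0$ and real $g,E\in C[0,1]$ with $g>0$, with the following property. If $g\in W^{2,\infty}$ satisfies the homogeneous boundary conditions and $b=E-g''/g$, then $S=gZ$. The map and its derivatives are analytic in $\tau$.*

*(b) With weak-star convergence of $a$, the class $\mathcal P_R$ is sequentially compact. The eigenvalues and the elements $\phi_j,S(\tau),H(\tau)$ of $H^1$ depend continuously on the plant and on $\tau>0$.*

*Proof.* (a) Take $s_0>\|E\|_\infty+1$ and the upward oriented contour $\Gamma=\{s_0+re^{\pm3\pi\mathrm i/4}:r\ge0\}$. Define $V(s)\in H^1$ by

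$$
\int_0^1g^2\big(V'\bar h'+(s-E)V\bar h\big)\,dz=g(0)\bar h(0),\qquad h\in H^1 .\tag{9}
$$

After multiplication by $e^{\mp3\pi\mathrm i/8}$, this form is coercive on $H^1$, uniformly on $\Gamma$ and locally uniformly in $(g,E)$. It is polynomial in $(g,E)$ with coefficients $O(1+|s|)$. Every derivative of $V$ with respect to $(g,E)$ therefore grows at most polynomially in $s$. Thus

$$
Z(\tau;g,E)=\frac1{2\pi\mathrm i}\int_\Gamma e^{s\tau}V(s)\frac{ds}s\tag{10}
$$

has the stated regularity. Under the conditions on $g$, the function $G=gV$ solves

$$
G''+bG=sG,\qquad G'(0)=q_0G(0)-1,\qquad G'(1)=q_1G(1).
$$

It is hence the Laplace transform of $H$, and $S=gZ$.

(b) Compactness follows from the Banach–Alaoglu theorem. For large $s_0=s_0(R)$, the form

$$
\int_0^1\big(G'\bar h'+(s-b)G\bar h\big)dz+q_0G(0)\bar h(0)-q_1G(1)\bar h(1)
$$

is uniformly coercive in the same sense. Products of elements of the unit ball of $H^1$ form a relatively compact set in $L_1$. Convergence of plants therefore implies norm convergence of these forms and of their inverses. The claims follow from the contour integral and the simplicity of the eigenvalues. ∎

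Positivity, (F1) and Lemma 2(b) give, uniformly on $\mathcal P_R$ and for $k=0,1$,

$$
\begin{gathered}
c\le x_k\le C,\qquad \|x_k''\|_\infty\le C,\\
c\le\phi_j(0)\le\|\phi_j\|_\infty\le C,\qquad|\nu_i-\nu_j|\ge c|i^2-j^2| .
\end{gathered}\tag{11}
$$

To each plant assign $g=x_1$ and $E=b+x_1''/x_1=\partial_\tau X_1(\cdot,0)/x_1$. Both belong to $C[0,1]$ and depend continuously on the plant. The next proof follows a familiar compactness principle (cf. [6], [12]). Lemma 1 supplies the required injectivity for both the nonlinear and the linearized problem.

**Lemma 3 (Global Lipschitz estimate).** *For $P,\tilde P\in\mathcal P_R$ in the pulse experiment and $d=\max_{k=0,1}\|x_k-\tilde x_k\|_\infty$,*

$$
|\rho-\tilde\rho|+\|E-\tilde E\|_\infty\le Cd .\tag{12}
$$

*Proof.* For $\vartheta=(g,\rho,E)$, define the smooth map $F=(F_0,F_1,F_2)$ into $(H^1)^3$ by

$$
\begin{gathered}
F_0=Z(\rho T),\qquad F_1=Z(\rho T+\rho t_s)-Z(\rho t_s),\\
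F_2=\partial_\tau Z(\rho T+\rho t_s)-\partial_\tau Z(\rho t_s).
\end{gathered}
$$

For the triple assigned to a plant, Lemma 2(a) gives

$$
F(\vartheta)=(x_0/x_1,\;1,\;E).\tag{13}
$$

Suppose that (12) fails. Then there are pairs $P_n,\tilde P_n$ with $d_n/\eta_n\to0$, where $\eta_n>0$ is the left side of (12). Since $\eta_n$ is bounded, $d_n\to0$. Along a subsequence, both sequences of plants converge. By Theorem 1 they have the same limit $P$, whose triple is denoted by $\vartheta$.

Write $(\vartheta_n-\tilde\vartheta_n)/\eta_n=(h_n,r_n,f_n)$. Then $h_n\to0$ and $|r_n|+\|f_n\|_\infty=1$. Continuous differentiability and (13) imply

$$
F'(\vartheta)(h_n,r_n,f_n)=(0,0,f_n)+o(1)\quad\text{in }C[0,1]^3 .
$$

The left side is bounded in $(H^1)^3$, which embeds compactly in $C[0,1]^3$. A further subsequence thus satisfies $r_n\to r$ and $f_n\to f$ uniformly, where

$$
|r|+\|f\|_\infty=1,\qquad F_k'(\vartheta)(0,r,f)=0,\quad k=0,1 .\tag{14}
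$$

Now vary $P$ by replacing $(\rho,b)$ with $(\rho+\theta r,b+\theta f)$, keeping $q_0,q_1$ fixed. The resulting snapshots are $gF_k(\vartheta+\theta(0,r,f))$. By (14), the derivatives $W_k=\partial_\theta X_k|_{\theta=0}$ satisfy (6) with $Y_k=X_k$. Their regularity follows from Lemma 2(a) and the differential equation. Lemma 1 for $k=0$ and analyticity give

$$
D(\tau)+rTH(0,\tau)=0,\qquad\tau>0,
$$

where, by Duhamel's formula,

$$
D(\tau)=\partial_\theta S(0,\tau)|_{\theta=0}=\int_0^\tau\langle fS(\sigma),H(\tau-\sigma)\rangle\,d\sigma .
$$

As $\tau\downarrow0$, $D$ stays bounded and $H(0,\tau)\to\infty$. Hence $r=0$ and $D=0$.

The Laplace transform of $D$ is $s^{-1}\int_0^1fG^2dz$. For large real $s$, $G$ is a nonzero multiple of the solution $\psi$ in (F3) with $\omega^2=-s$. Since $\psi$ is entire in $s$, it follows that $\int_0^1f\psi^2dz=0$ for all $\omega$. The remaining step is classical [13]. Squaring (F3) gives

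$$
2\psi(1-y)^2=1+\cos2\omega y+\int_0^yK_2(y,\zeta)\cos2\omega\zeta\,d\zeta
$$

with a bounded kernel. The Riemann–Lebesgue lemma yields $\int_0^1f\,dz=0$. Uniqueness of the cosine transform then yields

$$
f(1-\zeta)+\int_\zeta^1K_2(y,\zeta)f(1-y)\,dy=0 .
$$

This Volterra equation has only the solution $f=0$, contradicting (14). ∎

Call $\hat P\in\mathcal P_R$ a *consistent model* if its own snapshots satisfy (2) for $k=0,1$. Such a model exists whenever the true plant lies in $\mathcal P_R$.

**Theorem 2 (Error bounds for all eigenpairs).** *Let $P\in\mathcal P_R$ undergo the pulse experiment, and put $\Delta=\delta+M^{-2}$. Every consistent model satisfies $|\hat\rho-\rho|\le C\Delta$ and, for all $j\ge1$,*

$$
|\hat\lambda_j-\lambda_j|\le Cj^2\Delta,\qquad\|\hat\phi_j-\phi_j\|_\infty\le C\min\{j\Delta,1/j\}.\tag{15}
$$

*Proof.* By (2) and (11), $x_k-\hat x_k$ has window averages $O(\delta)$ and a bounded second derivative. Its values at the $z_i$ are therefore $O(\Delta)$. Linear interpolation, with extrapolation at the ends, gives $\|x_k-\hat x_k\|_\infty\le C\Delta$. By Lemma 3, the errors in $g$, $\rho$ and $E$ are $O(\Delta)$.

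Fix $s_0>1+\sup_{\mathcal P_R}\|E\|_\infty$ and set

$$
\mathfrak a(v,w)=\int_0^1g^2\big(v'w'+(s_0-E)vw\big)dz,\qquad\mathfrak m(v,w)=\int_0^1g^2vw\,dz .
$$

This pair of forms on $H^1$ has the eigenvalues $\kappa_i=s_0-\nu_i$, which are of order $i^2$, and the $\mathfrak m$-orthonormal eigenvectors $v_i=\phi_i/g$. The quadratic forms of $\hat P$ differ from these by factors $1+O(\Delta)$. The min-max principle gives $|\hat\kappa_j-\kappa_j|\le Cj^2\Delta$, which proves the eigenvalue bound.

Expand $\hat v_j=\sum_i\beta_iv_i$. The two eigenvalue equations imply

$$
(\kappa_i-\kappa_j)\beta_i=(\mathfrak a-\hat{\mathfrak a})(\hat v_j,v_i)+(\hat\kappa_j\hat{\mathfrak m}-\kappa_j\mathfrak m)(\hat v_j,v_i).
$$

As functionals of $v_i$, the first term has norm $O(j\Delta)$ on $H^1$ and the second has norm $O(j^2\Delta)$ on $L_2$. The functions $v_i/\sqrt{\kappa_i}$ are $\mathfrak a$-orthonormal. By Bessel's inequality, the right side is thus bounded by $Cj\Delta(i+j)\gamma_i$ with $\sum_i\gamma_i^2\le1$. With (11) and the Cauchy–Schwarz inequality,

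$$
\sum_{i\ne j}|\beta_i|\le Cj\Delta\sum_{i\ne j}\frac{\gamma_i}{|i-j|}\le Cj\Delta .
$$

Since $\|\hat\phi_j-g\hat v_j\|_\infty\le C\Delta$, this gives $\|\hat\phi_j-\beta_j\phi_j\|_\infty\le Cj\Delta$. Taking $L_2$-norms shows $|\beta_j|=1+O(j\Delta)$. If $j\Delta$ is small, evaluation at $z=0$ shows $\beta_j>0$, so that $\|\hat\phi_j-\phi_j\|_\infty\le Cj\Delta$. Otherwise this bound follows from (11). The bound $C/j$ follows from (F1). ∎

For $M\ge\delta^{-1/2}$, one can replace $\Delta$ by $\delta$ in (15). All modes are then obtained simultaneously with error $O(\sqrt\delta)$.

## V. Lower Bounds

The first bound concerns the number of snapshots.

**Theorem 3 (One snapshot is insufficient).** *Fix $k\ge0$ and a plant with continuous $a$. Every neighbourhood of $(\rho,a)$ in $\mathbb R\times C[0,1]$ contains two different pairs that, with the same $q_0,q_1$, give the same pulse-response snapshot $x_k$ on $[0,1]$.*

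*Proof.* Choose $\kappa$ such that $w''=\kappa w$ has only the zero solution under the homogeneous boundary conditions. Then $x_k$ is determined by

$$
\Phi(\rho,b)=x_k''-\kappa x_k=J_k-(b+\kappa)x_k\in C[0,1],
$$

where $J_0=H(\rho T)$ and $J_k=H(\rho kt_s+\rho T)-H(\rho kt_s)$ for $k\ge1$. By Lemma 2(a), with $g$ the first mode of the given plant, $x_k$ and $J_k$ are smooth $H^1$-valued functions of $(\rho,b)$. Thus $\Phi'$ is a compact perturbation of $(r,f)\mapsto-x_kf$, and it is Fredholm of index one.

By the Lyapunov–Schmidt reduction, $\Phi$ takes the form $(v,\xi)\mapsto(v,h(v,\xi))$ in local coordinates, with $\xi\in\mathbb R^{m+1}$ and $h\in\mathbb R^m$ for some $m\ge0$. By the Borsuk–Ulam theorem, $h(v,\cdot)$ is not injective on any ball. ∎

The next bounds apply to every identification method. Part (c) uses the antipodal argument of [14].

**Theorem 4 (Optimality of the error orders).** *Consider the pulse experiment, $P=(1,0,0,0)$ and $0<\delta\le1$. Call $\tilde P\in\mathcal P_2$ indistinguishable from $P$ if*

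$$
|\tilde x_k(z)-x_k(z)|\le\delta x_k(z)\qquad\text{for all }z\in[0,1],\ k\ge0 .\tag{16}
$$

*(a) For every $j\ge2$, there is an indistinguishable plant with $|\tilde\lambda_j-\lambda_j|\ge cj^2\delta$.*

*(b) For every $j\ge1$, there is an indistinguishable plant $(1,\tilde a,0,0)$ with $\|\tilde\phi_j-\phi_j\|\ge c\min\{j\delta,1/j\}$.*

*(c) Fix any $N\ge1$ samples $\langle x(t_i),h_i\rangle$ with $t_i>-T$ and $h_i\in L_2$. There are two plants in $\mathcal P_2$ with identical samples whose first modes differ by at least $cN^{-2}$ in the maximum norm.*

*All these plants have smooth reaction coefficients.*

*Proof.* The snapshots of $P$ are positive and converge uniformly to $T$. Hence $x_k\ge c$ for all $k$, and it suffices to bound absolute differences in (16).

(a) The snapshots of $(\rho,0,0,0)$ are

$$
\rho T+\sum_{i\ge2}\frac{e^{\rho\nu_ikt_s}-e^{\rho\nu_i(kt_s+T)}}{|\nu_i|}\phi_i(0)\phi_i,\qquad\nu_i=-\pi^2(i-1)^2 .
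$$

For $\rho\in[1,2]$, their derivatives with respect to $\rho$ are bounded uniformly in $z$ and $k$, because $\sum_{i\ge2}|\nu_i|^{-1}<\infty$. Take $\tilde\rho=1+c\delta$ with $c$ small. Then (16) holds and $|\tilde\lambda_j-\lambda_j|=c\delta\pi^2(j-1)^2$.

(b) With $0<\eta_0\le1/8$, put

$$
\omega=(2j-1)\pi,\quad\eta=\eta_0\min\{\delta,\omega^{-2}\},\quad g=1+\eta\cos\omega z,\quad\tilde a=-g''/g .
$$

Then $\|\tilde a\|_\infty\le1$, $\tilde\lambda_1=0$ and $\tilde\lambda_2\le1-\pi^2$. Lemma 2(a) applies with $E=0$ and, for small $\eta_0$, gives $\|\tilde x_0-x_0\|_\infty\le C\eta$.

For $k\ge1$, use (10) and translate $\Gamma$ to the contour $\Gamma'$ with vertex $-1$. Collecting the residue at $0$ yields

$$
\frac{\tilde x_k}g=\frac{Tg(0)}{\|g\|^2}+\frac1{2\pi\mathrm i}\int_{\Gamma'}e^{skt_s}\,\frac{e^{sT}-1}s\,V(s)\,ds .
$$

On $\Gamma'$, the quotients $(1+|\tilde\lambda_i|)/|s-\tilde\lambda_i|$ are uniformly bounded. So is the inverse of the form (9). By the resolvent identity, $V(s)$ differs from its value for $g=1$ by $O(\eta(1+|s|))$ in $H^1$. Since $|e^{skt_s}|\le e^{t_s\operatorname{Re}s}$ on $\Gamma'$, it follows that $\|\tilde x_k-x_k\|_\infty\le C\eta$ for all $k$. A small $\eta_0$ thus ensures (16).

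Let $e=\|\tilde\phi_j-\phi_j\|$. The eigenvalue equations give

$$
(\tilde\lambda_j-\lambda_{j+1})\langle\tilde\phi_j,\phi_{j+1}\rangle=\langle\tilde a\tilde\phi_j,\phi_{j+1}\rangle .
$$

The left side is at most $Cje$ in modulus. The $\phi_j$ are cosines, and $\int_0^1\cos(\omega z)\phi_j\phi_{j+1}\,dz\ge\frac12$. Since $\tilde a=\eta\omega^2\cos(\omega z)/g$ and $|1/g-1|\le\frac14$, the right side is at least $\eta\omega^2/4-e$. Therefore $e\ge c\eta\omega^2/j$, which is the claim.

(c) Choose a nonzero $\chi\in C_c^\infty(0,1)$ with mean zero. For $\xi\in\mathbb R^{N+1}$ with $\|\xi\|_\infty=1$, set

$$
g_\xi(z)=1+\frac{\eta_1}{(N+1)^2}\sum_{i=0}^N\xi_i\,\chi\big((N+1)z-i\big).
$$

For a small absolute constant $\eta_1$, the plant $(1,-g_\xi''/g_\xi,0,0)$ lies in $\mathcal P_2$. Its first mode is $g_\xi/\|g_\xi\|$, and its samples are continuous in $\xi$. By the Borsuk–Ulam theorem, they agree for some pair $\pm\xi$. Since $\|g_\xi\|=\|g_{-\xi}\|$, the two first modes differ by at least $cN^{-2}$. ∎

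**Remark 2.** Under (16), the exact data of $\tilde P$ are admissible data for $P$, for any number and placement of window sensors. Every estimator therefore errs by at least half the stated difference on one of the two plants. Together with Theorem 2, the smallest worst-case errors on $\mathcal P_R$ have the exact orders

$$
j^2\delta\quad\text{for }\lambda_j,\ j\ge2,\qquad\qquad\min\{j\delta,1/j\}\quad\text{for }\phi_j,\ j\ge1 .
$$

These orders are the same for two snapshots as for infinitely many. By (c), the $O(\delta^{-1/2})$ samples that suffice in Theorem 2 are also necessary for the error $O(\delta)$ in $\phi_1$. The first eigenvalue is excluded because an infinite record reveals the growth rate exactly when $\delta<1$. ◁

The last bound concerns methods whose modes are linear combinations of the measured snapshots, possibly after a fixed linear spatial interpolation. This includes the Krylov-DMD of [1] and the SVD-enhanced and delay-coordinate variants in [16]. It does not include structured fits such as [17]. The bound rests on the low numerical rank of Krylov matrices, a known phenomenon [15] that is quantified here for (1).

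**Theorem 5 (Resolution limit of DMD).** *For every plant in the pulse experiment and all small $\delta>0$, there are perturbed snapshots $\hat x_k$ with $|\hat x_k-x_k|\le\delta x_k$, $k\ge0$, whose span has dimension at most*

$$
r=\Big(\frac{3\ln(1/\delta)}{\pi^2\rho t_s}\Big)^{1/3}+O(1),\tag{17}
$$

*where the remainder depends on the plant, $T$ and $t_s$. On these data, any method of the above kind achieves $\|\hat\phi_j-\phi_j\|\le\frac12$ for at most $4r/3$ indices $j$, regardless of the numbers of snapshots and sensors.*

*Proof.* Here the constants may depend on the plant. Put $\mu_j=e^{\lambda_jt_s}$. By (3), $x_k=\sum_j\gamma_j\mu_j^k\phi_j$ with $0<\gamma_j=O(j^{-2})$. Positivity and the convergence $\mu_1^{-k}x_k\to\gamma_1\phi_1>0$ give $x_k\ge c\mu_1^k$.

Let $\Pi_k$ be the polynomial of degree less than $r$ that interpolates $\mu^k$ at $\mu_1,\dots,\mu_r$. Set $\hat x_k=\Pi_k(e^{t_s\mathcal A})x_0$, which lies in $\operatorname{span}(x_0,\dots,x_{r-1})$. For $k<r$ there is no error. For $k\ge r$,

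$$
\mu^k-\Pi_k(\mu)=h_{k-r}(\mu_1,\dots,\mu_r,\mu)\prod_{i=1}^r(\mu-\mu_i),
$$

where $h_m$ is the sum of all monomials of degree $m$. For $\mu=\mu_j$ with $j>r$, geometric series bound the first factor by $\mu_1^{k-r}\prod_{i\ge2}(1-\mu_i/\mu_1)^{-1}$, and this product converges. Summing over $j$ and using (F1) gives

$$
\frac{|\hat x_k-x_k|}{x_k}\le C\prod_{i=1}^r\frac{\mu_i}{\mu_1}=\exp\Big(-\frac{\pi^2\rho t_s}3r^3+O(r^2)\Big).
$$

This is at most $\delta$ for an integer $r$ of the form (17).

All computed modes lie in one subspace of dimension at most $r$, with orthogonal projection $Q$. If $\|\hat\phi_j-\phi_j\|\le\frac12$, then $\|Q\phi_j\|^2\ge\frac34$. The claim follows from $\sum_j\|Q\phi_j\|^2\le r$. ∎

## VI. Stability of the Closed Loop

Choose $n$ with $\lambda_{n+1}<0$ and a self-conjugate set of distinct numbers $\lambda_1^{\rm c},\dots,\lambda_n^{\rm c}\notin\sigma(\mathcal A)$ with negative real parts. Let $\Lambda_n=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $B_n$ have the rows $\rho(-\phi_j(0),\phi_j(1))$. Choose $p_i\in\mathbb C^2$, conjugate for conjugate eigenvalues, such that the vectors $v_i^{\rm c}=(\Lambda_n-\lambda_i^{\rm c}I)^{-1}B_np_i$ are linearly independent. By [1, Th. 2], the feedback

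$$
u=-\mathcal Kx=-[p_1\ \cdots\ p_n][v_1^{\rm c}\ \cdots\ v_n^{\rm c}]^{-1}\operatorname{col}(\varphi_1[x],\dots,\varphi_n[x])\tag{18}
$$

produces the simple closed-loop eigenvalues $\lambda_1^{\rm c},\dots,\lambda_n^{\rm c},\lambda_{n+1},\dots$. The robustness result [1, Th. 4] does not cover a general consistent model, because its hypothesis forces $\hat\phi_j\in\operatorname{span}(\phi_1,\dots,\phi_n)$. A standard perturbation argument avoids this restriction.

**Theorem 6 (Eigenstructure assignment from two snapshots).** *Fix $P\in\mathcal P_R$, the above design, and $\alpha<0$ greater than $\lambda_{n+1}$ and all $\operatorname{Re}\lambda_i^{\rm c}$. If $\Delta=\delta+M^{-2}$ is sufficiently small, then (18), computed from any consistent model, stabilizes $P$ in $L_2$ with growth bound less than $\alpha$. The $n$ assigned eigenvalues and suitably normalized eigenfunctionals have errors $O(\Delta)$. The threshold and the constants depend on $P$, $R$, $T$, $t_s$, $\alpha$ and the design.*

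*Proof.* By Theorem 2, the errors in $\Lambda_n$, $B_n$ and $\phi_1,\dots,\phi_n$ are $O(\Delta)$. Hence $\hat{\mathcal K}$ is well defined and $\|\hat{\mathcal K}-\mathcal K\|=O(\Delta)$. The nominal resolvent equation has the form

$$
\int_0^1\big(\rho x'\bar h'+(s-a)x\bar h\big)dz+\rho\big(q_0x(0)-\mathcal K_1x\big)\bar h(0)-\rho\big(q_1x(1)-\mathcal K_2x\big)\bar h(1)
$$

on $H^1$. Its inverse from $(H^1)^*$ to $H^1$ is uniformly bounded on $\operatorname{Re}s\ge\alpha$ and on small circles around the $\lambda_i^{\rm c}$. This follows from coercivity for large $|s|$ and from continuity elsewhere.

Replacing $\mathcal K$ by $\hat{\mathcal K}$ changes the form by $O(\Delta)$. By a Neumann series, the inverse persists on these sets and changes by $O(\Delta)$. The closed-loop semigroup is analytic, so the growth bound follows. The Riesz projections on the circles give the remaining claim. ∎

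## VII. Example

The example of [1] has $\rho=1$, $a(z)=7-8(z-0.5)^2$, $q_0=2$ and $q_1=1$, so it lies in $\mathcal P_7$. It uses a pulse of length $T=0.1$ applied at rest, the sampling time $t_s=0.004$ and twelve snapshots. By Theorem 1, the first two exact profiles already determine all four coefficients. In particular, $\rho$ requires neither prior knowledge nor a second experiment.

For these values, the leading term of (17) is about $11.2$ at $\delta=10^{-8}$ and $14.1$ at $\delta=10^{-16}$. These figures omit the bounded remainder, but they are consistent with the order $n=11$ at which the residual in [1] becomes negligible. According to the leading term, doubling this rank requires eight times as many correct digits.

## VIII. Concluding Remarks

For the pulse experiment, two is the least number of snapshots that determines every plant (1). Under a priori coefficient bounds and with at least $\delta^{-1/2}$ equidistant sensors, further snapshots improve the worst-case errors of the modes, and of all eigenvalues but the first, by at most a constant factor. That factor comes from a compactness argument and may be large. Moreover, a consistent model is defined by a nonlinear feasibility problem, for which no algorithm is analyzed here. Explicit constants, an efficient reconstruction, and error bounds for an unknown earlier state remain open.
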